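\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Rc}{\mathcal{R}}

\title{Root-$n$ estimation and minimax rates in\\ nonparametric allometric regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Allometric regression postulates that organisms grow in the direction in which they vary most.
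In the linear model, this hypothesis reduces an asymptotic variance.
This study shows that it changes the rate of convergence when the growth trajectory is an unknown curve: a trajectory of bounded curvature can be estimated at the rate $n^{-1/2}$ instead of $n^{-2/5}$.
We determine the minimax rate for trajectories of any dimension and any smoothness $s\in(1,2]$, jointly in the sample size, the eigenvalue gap, and the departure from parallelism.
For curves with a fixed gap and exact parallelism, it is $n^{-s/(s+2)}$.
The rates are attained by a hybrid of local means and local principal components, under heteroscedastic and non-normal errors.
For smooth curves, we also give a data-driven estimator that obeys a functional central limit theorem and is efficient under normality, simultaneous confidence bands of width $O(n^{-1/2})$, and a consistent test of parallelism.
\end{abstract}

\noindent
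keywords: allometric extension; growth trajectory; hybrid principal component analysis; semiparametric efficiency; weak identifiability

\section{Introduction}\label{sec:1}

Morphometrics distinguishes static allometry, the covariation of shape with size among individuals of the same age, from ontogenetic allometry, the change of mean shape with mean size during growth.
How the two are related is a long-standing biological question \citep{C82,KZ92,P13}.
Following \citet{J63}, the static direction is usually measured by the first principal eigenvector of the covariance matrix.
The hypothesis that mean differences point in this direction defines the allometric extension model \citep{BFN99} and its regression versions \citep{TI06,KHF08,S17}.

Under this hypothesis, means and covariances carry information about the same direction.
\citet{TM25} combined the two by applying principal component analysis (PCA) to a weighted sum of the regression and residual sum-of-squares matrices.
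\citet{TM26} proved that this hybrid estimator is asymptotically normal and derived a test of parallelism.
They assume normal errors with a common covariance matrix, and list non-normality, heteroscedasticity, and a data-driven weight among the remaining problems.
Their trajectory is a straight line, which least squares already estimates at the rate $n^{-1/2}$.
In the classical regime, therefore, the hypothesis can only improve a constant.

Observed allometric trajectories are often curved \citep{M04,K09}.
The hypothesis has an immediate meaning for them: at each age, the first principal eigenvector is tangent to the trajectory.
This holds, for instance, if individuals are displaced along the tangent by differences in developmental timing and the remaining variation is isotropic.
A covariance component of this form also appears in models of neural populations \citep{MB14}.

This study determines how much the hypothesis is worth when no functional form is assumed.
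Theorem~\ref{thm:rate} gives the minimax rate for the trajectory, with matching upper and lower bounds.
For curves with Lipschitz derivatives, eigenvalue gap of order $d$, and misalignment at most $\rho$, it reads
\begin{equation}\label{headline}
\min\bigl\{\,n^{-2/5},\ (nd)^{-1/2}+(\rho/n)^{1/3}\,\bigr\}.
\end{equation}
Thus, under parallelism and with a fixed gap, an unknown curve can be estimated at the same rate as a straight line.
For surfaces of dimension $q\ge3$, the rate improves from $n^{-2/(q+4)}$ to $n^{-2/(q+2)}$.
Theorems~\ref{thm:clt} and \ref{thm:eff} identify the efficiency bound for the whole curve and attain it with estimated weights.

The closest results concern regression with directly observed derivatives.
\citet{HY07} showed that such data allow local averages to be replaced by nonlocal ones, which gives root-$n$ rates in one dimension, and \citet{DC17} obtained minimax rates for functional ANOVA models with derivative data.
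We use the idea of nonlocal averaging.
Here, however, no derivative is observed.
An estimated eigenvector supplies the direction of growth but not its speed, which must be recovered from noisy means.
The unknown speed produces the exponent $s/(s+2)$ and a curvature term in the efficiency bound.
Local principal components are standard estimators of tangents; see \citet{WM24} for their use with conditional means in a different regression model.
\citet{KSC07} estimate integral curves from a vector field observed with noise throughout a region, at nonparametric rates.
To our knowledge, the rates and the efficiency bound below have not been obtained before.

\section{Problem setting}\label{sec:2}

Let $1\le q<p$ and $n=n_0^q$ with $n_0\ge2$.
The explanatory variables $x_1,\ldots,x_n$ form the grid $\{(l-1/2)/n_0: l=1,\ldots,n_0\}^q$.
In fixed orthonormal coordinates, the response $y_i\in\R^p$ consists of $q$ size variables $u_i$ and $p-q$ shape variables $v_i$.
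We consider the model
\[
y_i=\begin{pmatrix}u_i\\ v_i\end{pmatrix}
=\begin{pmatrix}g(x_i)\\ F(g(x_i))\end{pmatrix}+e_i,\qquad
\E[e_i]=0,\qquad \Var[e_i]=\Sigma(x_i),
\]
with independent errors.
The growth function $g:[0,1]^q\to\R^q$, the allometric function $F:\R^q\to\R^{p-q}$, and $\Sigma(\cdot)$ are unknown.
The target is $F$, whose graph is the trajectory.
The main case is $q=1$, where $x$ is age and $F(t)$ is the mean shape at mean size $t$.

Write $\nabla$ for the Jacobian.
The slope of the trajectory is $B(x)=\nabla F(g(x))$.
The principal component slope $G(x)$ is the $(p-q)\times q$ matrix whose graph is spanned by the first $q$ eigenvectors of $\Sigma(x)$.
Parallelism means $B=G$.

Fix $s\in(1,2]$ and put $\tau=s-1$.
Fix also a constant $L$, sufficiently large in terms of $p$ and $q$.
Let $\mathcal{C}$ denote the functions that are bounded by $L$ and $\tau$-H\"older with constant $L$.

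\begin{ass}\label{ass1}
For given $d\in(0,1]$ and $\rho\ge0$, the following hold.
\begin{enumerate}
\item $\nabla g,\nabla F\in\mathcal{C}$, and $\|g(x)-g(x')\|\ge\|x-x'\|/L$ for all $x,x'$.
\item $\E[\|e_i\|^{2q+6}]\le L$ for all $i$.
\item $\Sigma(x)=\sigma(x)I_p+dA(x)$ with $\sigma$ a scalar function and $A\in\mathcal{C}$. For all $x$, the $q$-th and $(q+1)$-th largest eigenvalues of $A(x)$ differ by at least $1/L$, and $G(x)$ exists with $\|G(x)\|\le L$.
\item $\|B(x)-G(x)\|\le\rho$ for all $x$.
\end{enumerate}
\end{ass}

Both $d$ and $\rho$ may depend on $n$.
The minimax risk is
\[
\Rc_n(d,\rho)=\inf_{\tilde F}\ \sup\ \sup_{t\in g([0,1]^q)}\E[\|\tilde F(t)-F(t)\|],
\]
where the first supremum is over all models satisfying Assumption~\ref{ass1}.
Constants in $\lesssim$ and $\asymp$ never depend on $n$, $d$, or $\rho$.
For a random vector or matrix $Z$, we write $\|Z\|_\nu=(\E[\|Z\|^\nu])^{1/\nu}$.

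Section~\ref{sec:3} constructs a hybrid estimator and determines $\Rc_n(d,\rho)$.
Section~\ref{sec:4} treats the limiting distribution and efficiency for curves, and Section~\ref{sec:5} gives a test of parallelism.
Section~\ref{sec:6} discusses the scope of the results.
All proofs are in the Appendix.

\begin{rem}
The minor eigenvalues may coincide or cross as $x$ varies.
The regime $d\to0$ corresponds to weak identifiability in the sense of \citet{PRV20}.
\end{rem}

\begin{rem}
For $q=1$, affine $F$ and $g$, constant $\Sigma$, normal errors, and $\rho=0$, we recover the model of \citet{TM26} with one equally spaced explanatory variable.
Ages placed at the quantiles of a positive Lipschitz density on an interval are also covered, since the quantile function can be absorbed into $g$.
\end{rem}

\section{Minimax rate for the allometric function}\label{sec:3}

For a symmetric matrix $S$, let $\Gc(S)$ be the matrix whose graph is spanned by the first $q$ eigenvectors of $S$.
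Set $\Gc(S)=0$ if this matrix is not uniquely defined or has norm above $2L$.

Divide the sample into halves $a\in\{1,2\}$ by the parity of the first grid index, and let $i_a(x)$ index the design point of half $a$ nearest to $x$.
For a sequence $(z_i)$ and a cube $W$ of volume $|W|$, define the local means
\[
\bar z_W^{(a)}=\frac1{|W|}\int_W z_{i_a(x)}\,dx,\qquad \bar z_W=\tfrac12(\bar z_W^{(1)}+\bar z_W^{(2)}).
\]
Partition $[0,1]^q$ into cubes of side $h$, called blocks, and put $n_h=nh^q$.
A link $j=(b,b')$ is an ordered pair of blocks with a common face, so that $b'=b+h\iota$ for a signed coordinate vector $\iota$.
Write $\Delta_j\bar z=\bar z_{b'}-\bar z_b$, and let $\partial_j$ be the derivative along $\iota$.
Let $\pi_j$ be the tent-shaped density of the sum of a uniform point of $b$ and an independent uniform point of the segment $[0,h\iota]$.
For continuously differentiable $\phi$,
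\begin{equation}\label{tent}
h^{-q}\int_{b'}\phi-h^{-q}\int_b\phi=h\int\pi_j\,\partial_j\phi .
\end{equation}

Let $S_j^{(a)}$ be the weighted sample covariance matrix of $y_{i_a(x)}$ when $x$ has density $\pi_j$, and put $\hat G_j^{(a)}=\Gc(S_j^{(a)})$.
The change of shape across the link predicted by PCA, and its discrepancy from the observed change, are
\[
D_j=\tfrac12\bigl(\hat G_j^{(1)}\Delta_j\bar u^{(2)}+\hat G_j^{(2)}\Delta_j\bar u^{(1)}\bigr),\qquad U_j=\Delta_j\bar v-D_j .
\]
The halves are crossed as in \citet{S86}.
Let $\varepsilon_i=u_i-g(x_i)$ be the size error, let $\xi_i=(-G(x_i),I_{p-q})e_i$ be the error transverse to the principal directions, and put $G_j=\int\pi_jG$.

\begin{lem}\label{lem:link}
Let Assumption~\ref{ass1} hold, and suppose that $h\lesssim d$ and $nh^{q+2}\gtrsim1$.
Then $\|\hat G_j^{(a)}-G_j\|_4\lesssim h^\tau+(n_hd^2)^{-1/2}$ and
\begin{equation}\label{link}
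U_j=\Delta_j\bar\xi-Z_j+h\int\pi_j(B-G)\,\partial_jg+R_j .
\end{equation}
Here $Z_j$ is centered and depends only on the errors at design points within distance $O(h)$ of the link, and
\[
\|Z_j\|_4\lesssim\frac{h/d+h^\tau}{n_h^{1/2}},\qquad
\|R_j\|_2\lesssim h\beta(h)+\frac{\rho}{n_0},\qquad
\beta(h)=h^{2\tau}+\frac{h^2}d+\frac1{n_hd^2}+n_0^{-\tau}.
\]
\end{lem}

Under parallelism, the observable $U_j$ thus reveals the difference between the transverse errors of two block means.
Summing along chains of links replaces the error of one block by the average error over a much larger window.

To do so, let $h$ be dyadic, let $W$ be a dyadic cube of side $Nh$, and let $W^+$ be the dyadic cube of side $2Nh$ containing it.
For each block $b\subset W$ and each of the $2^q$ children $W'$ of $W^+$, join $b$ to the block in the same position in $W'$ by the shortest chain of links that changes the coordinates in their natural order.
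Let $U(W;h)$ be the sum of $U_j$ along a chain, averaged over these $(2N)^q$ chains.

Choose a window $H=2^mh\le1$.
For a block $b$, let $W_l$ be the dyadic cube of side $2^lh$ containing $b$, and put
\[
\hat v_b=\bar v_b+\sum_{l=0}^{m-1}U(W_l;h_l),\qquad h_l=2^{\lfloor\min(l,\,m-l)/4\rfloor}h .
\]
The coarser meshes at intermediate levels serve to avoid a logarithmic loss when $q=2$.
Assign to each block $b$ a link $j$ containing it, and write $\hat G_b=\hat G_j^{(1)}$ and $G_b=G_j$.
The hybrid estimator is
\begin{equation}\label{Fhat}
\hat F(t)=\hat F_{\hat b}(t),\qquad \hat F_b(t)=\hat v_b+\hat G_b(t-\bar u_b),\qquad \hat b\in\arg\min_b\|\bar u_b-t\|.
\end{equation}
The window plays the role of the weight in hybrid PCA: the larger $H$ is, the more the estimator relies on principal components.

Define $r_n^\circ=n^{-s/(2s+q)}$ and
\[
r_n=n^{-s/(2+\max\{q,s\})}+\psi_n(d)+\Bigl(\frac{\rho^q}n\Bigr)^{1/(q+2)},
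\]
where
\[
\psi_n(d)=
\begin{cases}
(nd)^{-1/2}, & q=1,\\
\{\log(2+nd^{2s+2})/(nd^2)\}^{1/2}, & q=2,\\
(nd^2)^{-s/(2s+q-2)}, & q\ge3.
\end{cases}
\]

\begin{thm}\label{thm:rate}
For all $1\le q<p$ and $s\in(1,2]$, uniformly in $n$, $d\in(0,1]$, and $\rho\ge0$,
\[
\Rc_n(d,\rho)\asymp\min\{r_n^\circ,\ r_n\}.
\]
If $r_n\le r_n^\circ$, the rate is attained by \eqref{Fhat}, with $h$ and $H$ the largest dyadic numbers not exceeding $r_n^{1/s}$ and $(nr_n^2)^{-1/q}$, respectively.
The lower bound holds for normal errors.
\end{thm}

The rate $r_n^\circ$ is the usual one in nonparametric regression \citep{S80}.
Comparing exponents gives \eqref{headline} and the following corollaries.

\begin{cor}\label{cor:exact}
Under exact parallelism and a fixed gap, $\Rc_n(1,0)\asymp n^{-s/(2+\max\{q,s\})}$, except that $\Rc_n(1,0)\asymp(\log n/n)^{1/2}$ when $q=s=2$.
In particular, the rate is $n^{-1/2}$ if and only if $q=1$ and $s=2$.
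\end{cor}

\begin{cor}\label{cor:worth}
$\Rc_n(d,\rho)=o(r_n^\circ)$ if and only if $d\,n^{1/(2s+q)}\to\infty$ and $\rho\,n^{(s-1)/(2s+q)}\to0$.
\end{cor}

\begin{rem}
For $q=1$, the lower bound $n^{-s/(s+2)}$ holds even if the whole function $\Sigma(\cdot)$ is known.
When the tangent oscillates, a small change of speed in phase with the oscillation moves the curve steadily sideways and leaves the tangent direction at every age unchanged.
The same mechanism is used to steer nonholonomic systems \citep{MS93}.
\end{rem}

\section{Asymptotic normality and efficiency for curves}\label{sec:4}

From now on, $q=1$.
Let $\lambda_1>\lambda_2\ge\cdots\ge\lambda_p$ be the eigenvalues of $\Sigma=\Sigma(x)$, with orthonormal eigenvectors $\gamma_1,\ldots,\gamma_p$.
The derivative of the slope map in a symmetric direction $E$ is
\[
\Gc'(\Sigma)[E]=(-G,I_{p-1})(\lambda_1I_p-\Sigma)^+E\,(1,G^\top)^\top,
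\]
where $+$ denotes the Moore--Penrose inverse.
It is smooth in $\Sigma$ regardless of ties among the minor eigenvalues, and $\Gc'(\Sigma)[\Sigma]=0$.
Define the centered vectors
\[
\zeta_i=g'(x_i)\,\Gc'(\Sigma(x_i))[e_ie_i^\top]-G'(x_i)\varepsilon_i .
\]
The first term is the error of PCA.
The second is the cost of not knowing the speed, and it vanishes for a straight trajectory under parallelism.

\begin{ass}\label{ass2}
Items 1--3 of Assumption~\ref{ass1} hold with $q=1$, $s=2$, and $d=1$.
The functions $F$, $g$, and $\Sigma$ do not depend on $n$, $F$ is of class $C^2$, and $\Sigma$ is of class $C^1$ and positive definite.
The covariance matrix of the stacked vector $(\xi_i,\zeta_i)$ is $\Psi(x_i)$ for a fixed continuous positive-definite function $\Psi$.
\end{ass}

For normal errors, the last condition follows from the others; see the proof of Theorem~\ref{thm:eff}.

To estimate $\Psi$, divide $[0,1]$ into $\lceil\log n\rceil$ equal cells.
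In each cell, estimate $g$, $\Sigma$, and $G$ by the mean size, the sample covariance matrix, and its image under $\Gc$.
Estimate $g'$ and $G'$ by difference quotients with a neighboring cell, and $e_i$ by the deviation of $y_i$ from the cell mean.
On the cell, $\hat\Psi$ is the sample covariance matrix of the resulting plug-in values of $(\xi_i,\zeta_i)$, or the identity if this is undefined or singular.

Take $J=\lceil n^{3/10}\rceil$ blocks $b_1,\ldots,b_J$ of length $h=1/J$.
Index $b_j$ and the link $(b_j,b_{j+1})$ by $j$, and put $\hat\Psi_j=\hat\Psi(jh)$.
Let $\hat v_1,\ldots,\hat v_J$ minimize
\begin{equation}\label{gls}
\sum_{j=1}^{J-1}
\begin{pmatrix}\hat v_j-\bar v_j\\ (\hat v_{j+1}-\hat v_j-D_j)/h\end{pmatrix}^{\!\top}
\hat\Psi_j^{-1}
\begin{pmatrix}\hat v_j-\bar v_j\\ (\hat v_{j+1}-\hat v_j-D_j)/h\end{pmatrix},
\end{equation}
and define $\hat F$ by \eqref{Fhat}.
The minimization is a block-tridiagonal linear problem.

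Let $\Hb$ be the Sobolev space $H^1([0,1];\R^{p-1})$, put $\Dc\eta=(\eta,\eta')$, and consider the inner product
\[
\Ic(\eta,\chi)=\int_0^1(\Dc\eta)^\top\Psi^{-1}\Dc\chi\,dx .
\]
Let $K$ be the reproducing kernel of $(\Hb,\Ic)$, and let $X$ be the continuous centered Gaussian process with covariance $K$.
We write $\Rightarrow$ for weak convergence.

\begin{thm}\label{thm:clt}
Let Assumption~\ref{ass2} hold and $B=G$.
Then, as $n\to\infty$,
\[
n^{1/2}(\hat F-F)\circ g\Rightarrow X\quad\text{in }\ell^\infty([0,1];\R^{p-1}).
\]
\end{thm}

Let $(\hat v_j^*)$ minimize \eqref{gls} when the vectors $(\bar v_j,D_j/h)$ are replaced by independent $\mathrm{N}(0,J\hat\Psi_j)$ vectors.
Let $\hat c(\alpha_0)$ be the upper $\alpha_0$-quantile of $\max_j\|\hat v_j^*\|$ given the data.

\begin{cor}\label{cor:band}
Under the conditions of Theorem~\ref{thm:clt}, $\hat c(\alpha_0)=O_P(1)$ and
\[
\Pr\bigl(\|\hat F(t)-F(t)\|\le n^{-1/2}\hat c(\alpha_0)\text{ for all }t\in g([0,1])\bigr)\to1-\alpha_0 .
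\]
\end{cor}

To discuss efficiency, suppose that the errors are normal.
For smooth compactly supported $\dot F$ and $\dot g$, consider the submodel
\[
F_\theta=F+\theta\dot F,\qquad g_\theta=g+\theta\dot g,\qquad \Sigma_\theta(x)=O_\theta(x)\Sigma(x)O_\theta(x)^\top,
\]
where $O_\theta(x)$ is the plane rotation taking the original unit tangent at age $x$ to the new one.
Parallelism holds throughout the submodel.
An estimator $\tilde F$ is called regular if, under every such submodel with $\theta=n^{-1/2}$, the process $n^{1/2}(\tilde F-F_\theta)\circ g$ has the same tight limit law.

\begin{thm}\label{thm:eff}
Under the conditions of Theorem~\ref{thm:clt} and with normal errors, $\hat F$ is regular.
The limit law of any regular estimator is that of $X+X_0$ for some $X_0$ independent of $X$.
Hence $\hat F$ is asymptotically efficient.
\end{thm}

\begin{rem}
The bound is explicit when the truth is the linear normal model with $\Sigma=\mathrm{diag}(\lambda_1,\ldots,\lambda_p)$, $F=0$, and $g(x)=(12c_\infty)^{1/2}(x-1/2)$, where $c_\infty$ is the signal strength of \citet{TM26}.
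With $a_k=(12c_\infty\lambda_1)^{1/2}/(\lambda_1-\lambda_k)$,
\[
\Ic(\eta,\eta)=\sum_{k=2}^p\frac1{\lambda_k}\int_0^1\{\eta_k^2+a_k^{-2}(\eta_k')^2\},\qquad
K_{kk}(x,x)=\lambda_ka_k\frac{\cosh(a_kx)\cosh(a_k(1-x))}{\sinh a_k}.
\]
The linear perturbation $\eta_k=g$ has information $\{c_\infty+(\lambda_1-\lambda_k)^2/\lambda_1\}/\lambda_k$.
Its inverse is the variance along $\gamma_k$ in their Theorem~3.2, minimized over the weight.
At $x=1/2$, giving up linearity multiplies the variance by $(a_k/2)\coth(a_k/2)$.
For parameters of the magnitude they report for painted turtles ($\lambda_1=4.55$, $\lambda_2=0.15$, $c_\infty=2.47$), this factor is about $1.5$.
\end{rem}

\section{Test of parallelism along a curved trajectory}\label{sec:5}

The hypothesis behind these gains can be tested without specifying $F$.
We test $\Hc_0:B=G$ on $[0,1]$ against $\Hc_1:B(x)\ne G(x)$ for some $x$.
With the blocks of Section~\ref{sec:4} and $k_x(z)=\min(x,z)-xz$, let
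\[
V_n(x)=n^{1/2}\sum_{j=1}^{J-1}k_x(jh)U_j,\qquad T_n=\int_0^1\|V_n(x)\|^2dx .
\]
For a standard Brownian motion $\mathbb{W}$ in $\R^{2(p-1)}$, put
\[
V_\Psi(x)=\int_0^1\bigl(k_x'(z)I_{p-1},\ k_x(z)I_{p-1}\bigr)\Psi(z)^{1/2}\,d\mathbb{W}(z).
\]
Then $\int\|V_\Psi\|^2$ is a weighted sum of independent chi-squared variables.
Let $\hat q(\alpha_0)$ be its upper $\alpha_0$-quantile with $\hat\Psi$ in place of $\Psi$, and let $\varphi_n=1\{T_n>\hat q(\alpha_0)\}$.

\begin{thm}\label{thm:test}
Let Assumption~\ref{ass2} hold.
\begin{itemize}
\item[(i)] If $\Hc_0$ is true, then $T_n\Rightarrow\int_0^1\|V_\Psi\|^2$ and $\E[\varphi_n]\to\alpha_0$.
\item[(ii)] If $\Hc_1$ is true, then $\E[\varphi_n]\to1$.
\end{itemize}
\end{thm}

\section{Concluding remarks}\label{sec:6}

Parallelism between growth and variation makes a smooth trajectory estimable at the parametric rate.
Theorem~\ref{thm:rate} describes how this gain is reduced by roughness, dimension, a small eigenvalue gap, and imperfect alignment.
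For a continuous explanatory variable, the estimator of Section~\ref{sec:4} and the test of Section~\ref{sec:5} allow for non-normality and heteroscedasticity, and the estimator chooses its weights from the data.

The results have several limitations.
The estimator in Theorem~\ref{thm:rate} is tuned with $s$, $d$, and $\rho$, and adaptation to them is not studied.
For $q\ge2$ and $s<2$, the lower bound $n^{-s/(q+2)}$ uses the grid, so the rate under a random design may differ.
The trajectory has the same dimension as the explanatory variable, which leaves out curves driven by several explanatory variables.
Finally, the confidence band is asymptotic and presupposes exact parallelism, and we have not examined finite-sample performance.

\appendix
\section*{Appendix}
\section{Proofs}

We repeatedly use the following inequality.
If centered vectors $Z_j$ can be divided into a bounded number of families, each consisting of independent vectors, then for fixed $\nu\ge2$,
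\begin{equation}\label{MZ}
\Bigl\|\sum_jZ_j\Bigr\|_\nu^2\lesssim\sum_j\|Z_j\|_\nu^2 .
\end{equation}
This follows from the Marcinkiewicz--Zygmund and Minkowski inequalities.
It applies to the vectors $Z_j$ of Lemma~\ref{lem:link} at any one mesh.

\subsection{Proofs for Section~\ref{sec:3}}

\begin{proof}[Proof of Lemma~\ref{lem:link}]
The hypotheses give $n_h^{-1/2}\lesssim h$ and $n_0^{-1}\lesssim h$.
Also, $\|x_{i_a(x)}-x\|\lesssim n_0^{-1}$.

The matrices $A(x)$ allowed by Assumption~\ref{ass1} lie in a compact set, on a neighborhood of which $\Gc$ is smooth.
Since $\Gc$ is bounded everywhere, for $A_0$ in this set and every symmetric $E$,
\begin{equation}\label{taylor}
\|\Gc(A_0+E)-\Gc(A_0)\|\lesssim\|E\|,\qquad
\|\Gc(A_0+E)-\Gc(A_0)-\Gc'(A_0)[E]\|\lesssim\|E\|^2 .
\end{equation}
Moreover, $\Gc(cS+c'I_p)=\Gc(S)$ for $c>0$ and $c'\in\R$.

Let $z_j$ be the center of the link and $A_0=A(z_j)$.
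Fix $a$ and let $\omega_i=\int\pi_j(x)1\{i_a(x)=i\}dx$.
These weights sum to one, are $O(1/n_h)$, and vanish unless $\|x_i-z_j\|\lesssim h$.
Put $m_i=\E[y_i]-\sum_l\omega_l\E[y_l]$, which is $O(h)$ when $\omega_i>0$, and put $\tilde e=\sum_i\omega_ie_i$.
Then $S_j^{(a)}=\sum_i\omega_i\Sigma(x_i)+Q_1+Q_2$, where
\[
Q_1=\sum_i\omega_i\{e_ie_i^\top-\Sigma(x_i)\},\qquad
Q_2=\sum_i\omega_i(m_im_i^\top+m_ie_i^\top+e_im_i^\top)-\tilde e\tilde e^\top .
\]
The errors have at least eight moments, so \eqref{MZ} gives $\|Q_1\|_4\lesssim n_h^{-1/2}$ and $\|Q_2\|_4\lesssim h^2$.
We have $\hat G_j^{(a)}=\Gc(A_0+E)$ with
\[
E=\sum_i\omega_i\{A(x_i)-A_0\}+d^{-1}(Q_1+Q_2),\qquad \|E\|_4\lesssim h^\tau+(n_hd^2)^{-1/2},
\]
where we used $h^2/d\lesssim h\le h^\tau$.
Since $G\in C^\tau$ with a bounded constant by \eqref{taylor}, the first assertion follows.

Applying \eqref{taylor} to each $A(x_i)-A_0$ gives
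\[
\Gc(A_0)+\Gc'(A_0)\Bigl[\sum_i\omega_i\{A(x_i)-A_0\}\Bigr]=\sum_i\omega_iG(x_i)+O(h^{2\tau})=G_j+O(h^{2\tau}+n_0^{-\tau}).
\]
Let $M_j^{(a)}=d^{-1}\Gc'(A_0)[Q_1]=\Gc'(\Sigma(z_j))[Q_1]$.
This matrix is centered, and
\begin{equation}\label{Gexp}
\|M_j^{(a)}\|_4\lesssim(n_hd^2)^{-1/2},\qquad \|\hat G_j^{(a)}-G_j-M_j^{(a)}\|_2\lesssim\beta(h).
\end{equation}

Next put $\phi=F\circ g-G_jg$, so that
\[
v_i-G_ju_i=\phi(x_i)+\xi_i+\{G(x_i)-G_j\}\varepsilon_i .
\]
Define
\begin{equation}\label{Zdef}
Z_j=\tfrac12\bigl(M_j^{(1)}\Delta_j\bar u^{(2)}+M_j^{(2)}\Delta_j\bar u^{(1)}\bigr)-\Delta_j\overline{(G-G_j)\varepsilon}.
\end{equation}
The two halves are independent and $\|\Delta_j\bar u^{(a)}\|_4\lesssim h$.
Hence $Z_j$ has the stated properties, and \eqref{Gexp} yields
\[
\|U_j-\Delta_j\bar\xi+Z_j-\Delta_j\bar\phi\|_2\lesssim h\beta(h).
\]
Near the link, $\nabla\phi=(B-G_j)\nabla g=O(\rho+h^\tau)$.
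By \eqref{tent},
\[
\Delta_j\bar\phi=h\int\pi_j(B-G)\partial_jg+h\int\pi_j(G-G_j)\partial_jg+O\{(\rho+h^\tau)/n_0\}.
\]
Since $\int\pi_j(G-G_j)=0$, we may subtract $\partial_jg(z_j)$ from $\partial_jg$ in the second term, which is therefore $O(h^{1+2\tau})$.
This is the commutator estimate of \citet{CET94}.
Finally, $h^\tau/n_0\lesssim hn_0^{-\tau}$, and \eqref{link} follows.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rate}]
Suppose first that $r:=r_n\le r_n^\circ$.
Since $r\ge n^{-1/2}$, we have $h\le H\le1$, $h^s\asymp r$, and $nH^qr^2\asymp1$.

\emph{Step 1: the tuning parameters.}
The inequality $r\ge n^{-s/(2+\max\{q,s\})}$ gives
\begin{equation}\label{tune1}
nh^{q+2}\gtrsim1,\qquad Hn_0^{-\tau}\lesssim r,\qquad Hh^{2\tau}\lesssim r .
\end{equation}
Indeed, the first two are equivalent to $r\gtrsim n^{-s/(q+2)}$.
The third is equivalent to $nh^{2s+q(2-s)}\gtrsim1$, and this exponent is $s+2$ for $q=1$ and at most $q+2$ for $q\ge2$.
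The other two terms of $r_n$ give
\begin{equation}\label{tune2}
H\rho\lesssim r,\qquad H\lesssim d,\qquad \frac1{nd^2}\sum_{l=0}^m(2^lh)^{2-q}\lesssim r^2 .
\end{equation}
The first is equivalent to $\rho^q\lesssim nr^{q+2}$.
We check the other two in each dimension.
\begin{itemize}
\item For $q=1$, $H\asymp(nr^2)^{-1}\le d$, and the sum is $O(H)=O(d)$.
\item For $q=2$, $H^2\asymp(nr^2)^{-1}\lesssim d^2$. The sum is $m+1$, and $4^m\asymp(nr^{2+2/s})^{-1}\lesssim(nd^{2s+2})^{1/s}$.
\item For $q\ge3$, the sum is $O(h^{2-q})$, and $r\ge\psi_n(d)$ gives $h^{2-q}/(nd^2)\lesssim r^2$. This also gives $H^q\lesssim d^2h^{q-2}\le d^2H^{q-2}$.
\end{itemize}
The term $l=0$ in \eqref{tune2} shows that $(n_hd^2)^{-1}\lesssim h^{2\tau}$.
Consequently,
\begin{equation}\label{tune3}
H\{\rho+\beta(h)\}\lesssim r,\qquad \|\hat G_b-G_b\|_4\lesssim h^\tau .
\end{equation}
Lemma~\ref{lem:link} applies at every mesh $h_l$, because $h\le h_l\le H\lesssim d$.

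\emph{Step 2: a fixed block.}
Put $\eta_b=\hat v_b-\bar v_b+\bar\xi_b$.
We show that $\|\eta_b\|_2\lesssim r$.
Let $N_l=2^lh/h_l$ and write $U(W_l;h_l)=\sum_j\vartheta_jU_j$, a sum over $O(N_l^q)$ links.
For each child $W'$, the chains are translates of one chain with at most $N_l$ links in each direction.
Hence $0\le\vartheta_j\le N_l^{1-q}$ and $\sum_j\vartheta_j\le qN_l$.
Telescoping along the chains gives $\sum_j\vartheta_j\Delta_j\bar\xi=\bar\xi_{W_{l+1}}-\bar\xi_{W_l}$.
With $Z(l)=\sum_j\vartheta_jZ_j$, Lemma~\ref{lem:link} therefore yields
\[
\Bigl\|\eta_b-\bar\xi_{W_m}+\sum_{l<m}Z(l)\Bigr\|_2\lesssim\sum_{l<m}2^lh\{\rho+\beta(h_l)\}\lesssim H\{\rho+\beta(h)\}\lesssim r,
\]
where we used $\beta(h_l)\le2^{(m-l)/2}\beta(h)$.
Also, $\|\bar\xi_{W_m}\|_2\lesssim(nH^q)^{-1/2}\asymp r$.

By \eqref{MZ}, for any set $\mathcal{A}$ of links at level $l$,
\[
\Bigl\|\sum_{j\in\mathcal{A}}\vartheta_jZ_j\Bigr\|_2\lesssim\Bigl(\frac{\#\mathcal{A}}{N_l^q}\Bigr)^{1/2}\varsigma_l,\qquad
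\varsigma_l^2=\frac{(2^lh)^{2-q}}n\,(d^{-2}+h_l^{2\tau-2}).
\]
For $l'<l$, the vector $Z(l')$ depends only on errors within distance $O(h)$ of $W_{l'+1}$.
The set $\mathcal{A}$ of links at level $l$ whose $Z_j$ involves these errors satisfies
\[
\#\mathcal{A}/N_l^q\lesssim(N_l^{-1}+2^{l'-l})^q\lesssim2^{-3(l-l')/4},
\]
since $N_l\ge2^{3l/4}$.
Thus $|\E[Z(l)^\top Z(l')]|\lesssim2^{-3(l-l')/8}\varsigma_l\varsigma_{l'}$, and $\|\sum_lZ(l)\|_2^2\lesssim\sum_l\varsigma_l^2$.

The part of $\sum_l\varsigma_l^2$ containing $d^{-2}$ is $O(r^2)$ by \eqref{tune2}.
It dominates the other part if $\tau=1$.
Let $\tau<1$.
For $q=1$, the other part is of order at most $Hh^{2\tau-2}/n\lesssim h^{s-2}/n\lesssim r^2$.
For $q\ge2$, it is of order at most $h^{2\tau-q}/n\lesssim r^2$; when $q=2$, this uses $\sum_l(h_l/h)^{2\tau-2}\lesssim1$.
Hence $\|\eta_b\|_2\lesssim r$.

\emph{Step 3: the selected block.}
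Since $v_i-\xi_i=F(g(x_i))+G(x_i)\varepsilon_i$,
\begin{align}
\hat F_b(t)-F(t)={}&\eta_b+(\hat G_b-G_b)(t-\bar u_b)+\overline{\{(G-G_b)\varepsilon\}}_b\notag\\
&+\overline{\{F\circ g+G_b(t-g)-F(t)\}}_b .\label{decomp}
\end{align}
Let $t=g(x)$ with $x$ in the block $b_0$, and put $\delta_b=1+\mathrm{dist}(b,b_0)/h$.
Then $\|t-\bar u_b\|_4\lesssim\delta_bh$, and the last term of \eqref{decomp} is $O\{(\delta_bh)^s+\delta_bh\rho\}$.
By Step~2 and \eqref{tune3}, $\|\hat F_b(t)-F(t)\|_2\lesssim\delta_b^2r$.

By the lower Lipschitz bound on $g$, the event $\hat b=b$ implies $\|\bar\varepsilon_b\|+\|\bar\varepsilon_{b_0}\|\ge(\delta_b/L-C)h$ for a constant $C$.
As $\|\bar\varepsilon_b\|_{2q+6}\lesssim h$, we get $\Pr(\hat b=b)\lesssim\delta_b^{-2q-6}$.
The Cauchy--Schwarz inequality now gives
\[
\E[\|\hat F(t)-F(t)\|]\le\sum_b\Pr(\hat b=b)^{1/2}\|\hat F_b(t)-F(t)\|_2\lesssim r\sum_b\delta_b^{-q-1}\lesssim r .
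\]

\emph{Step 4: the rate $r_n^\circ$.}
This rate is attainable for all $d$ and $\rho$.
Take $h\asymp n^{-1/(2s+q)}$ with $h\le1/2$, so that $n_h^{-1/2}\asymp h^s$.
Let $P_1$ and $P_2$ have the columns $\Delta_j\bar u/h$ and $\Delta_j\bar v/h$, for $q$ links containing $b$ in the $q$ positive coordinate directions.
Let $\hat B_b=P_2P_1^{-1}$, or zero if this is undefined or has norm above $2L$.
With $z$ the center of $b$,
\[
\|P_2-B(z)P_1\|_4\lesssim h^\tau,\qquad \|P_1-\E[P_1]\|_4\lesssim h^\tau,\qquad \E[P_1]=\nabla g(z)+o(1),
\]
uniformly over the model.
For large $n$, outside an event of probability $O(h^{4\tau})$, the matrix $P_1^{-1}$ is bounded and no truncation occurs.
Since $\hat B_b$ is bounded, $\|\hat B_b-B(z)\|_4\lesssim h^\tau$ for all $n$.
Hence $\|\bar v_b+\hat B_b(t-\bar u_b)-F(t)\|_2\lesssim\delta_b^2h^s$, and the selection argument of Step~3 gives a risk of $O(r_n^\circ)$.
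\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rate}]
Translate the design so that the origin is a design point.
A ball of radius $H\ge n_0^{-1}$ contains $O(nH^q)$ design points.
We vary only the first coordinate of $F$, and treat $F$ as scalar.
Take normal errors with $\Sigma(x)=I_p+dA(x)$, where $A(x)$ is the orthogonal projector onto the graph of $G(x)$.
The Kullback--Leibler divergence between two such models, with mean functions $\mu_0,\mu_1$ and slopes $G_0,G_1$, satisfies
\[
\mathrm{KL}\lesssim\sum_{i=1}^n\bigl\{\|\mu_1(x_i)-\mu_0(x_i)\|^2+d^2\|G_1(x_i)-G_0(x_i)\|^2\bigr\}.
\]
All models below have $g(0)=0$.
By the two-point method \citep[Theorem~2.2]{T09}, $\mathrm{KL}\lesssim1$ implies $\Rc_n\gtrsim|F_1(0)-F_0(0)|$.
A constant shift of $F$ gives $\Rc_n\gtrsim n^{-1/2}$, so we may assume that $n$ is large.
It suffices to prove $\Rc_n\gtrsim r$ when $r$ is the minimum of $r_n^\circ$ and any one nonzero term of $r_n$.

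Let $\kappa$ be a smooth even function that equals one for $\|x\|\le1/2$ and zero for $\|x\|\ge1$, and let $c>0$ be a small constant.
Put $h=r^{1/s}$ and $H=(nr^2)^{-1/q}$.
Then $H\ge h$ and $H\ge n_0^{-1}$.
H\"older conditions are checked by bounding the $\tau$-H\"older constant of a function $\phi$ by $2\|\phi\|_\infty^{1-\tau}\|\nabla\phi\|_\infty^\tau$.
In (a)--(c), $g(x)=x$ in both models, $F_0=0$, and $G_0=0$.

(a) \emph{Misalignment.}
Take $F_1(x)=cr\kappa(x/H)$ and $G_1=0$.
Assumption~\ref{ass1} holds because $r\le H^s$ and $r/H=(nr^{q+2})^{1/q}\le\rho$.
Moreover, $\mathrm{KL}\lesssim nH^qr^2=1$.

(b) \emph{The eigenvalue gap.}
Here $G_1=\nabla F_1$.
For $q=1$, take $F_1(x)=cr\kappa(x/H)$.
Since $H\ge d$, we have $\mathrm{KL}\lesssim nHr^2(1+d^2/H^2)\lesssim1$.

For $q\ge3$, take $F_1(x)=cr\kappa(x/h)$.
Then $h\ge n^{-1/(2s+q-2)}\ge n_0^{-1}$ and
\[
\mathrm{KL}\lesssim nh^{2s+q}+nd^2h^{2s+q-2}\lesssim1.
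\]
For $q=2$ and $nd^{2s+2}<16$, the same construction works with $r=r_n^\circ$, because then $d\lesssim h$.

For $q=2$ and $nd^{2s+2}\ge16$, put $m=\lfloor(2s)^{-1}\log_2(nd^{2s+2})\rfloor\ge1$ and $a=(nd^2m)^{-1/2}$, and take
\[
F_1(x)=ca\sum_{l=1}^m\kappa(2^lx/d).
\]
The smallest radius satisfies $2^{-m}d\ge(nd^2)^{-1/(2s)}\ge n_0^{-1}$.
The H\"older norm of $\nabla F_1$ is at most a constant times $ca(2^m/d)^s\le c$.
The triangle inequality gives $\sum_iF_1(x_i)^2\lesssim na^2d^2\le1$.
The gradients of the summands are nonzero on disjoint sets, so $d^2\sum_i\|\nabla F_1(x_i)\|^2\lesssim nd^2a^2m=1$.
Finally, $F_1(0)=cam\asymp\psi_n(d)$.

(c) \emph{The term $r=n^{-s/(q+2)}$ for $q\ge2$.}
Let $\chi(x)$ be obtained by applying $z\mapsto z-\sin(2\pi n_0z)/(2\pi n_0)$ to each coordinate of $x$.
Then $\chi(x_i)=x_i$ and $\nabla\chi(x_i)=0$.
Take $F_1(x)=cr\kappa(\chi(x)/H)$ and $G_1=\nabla F_1$.
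Since $r/H=n_0^{-\tau}$, the first and second derivatives of $F_1$ are $O(cn_0^{-\tau})$ and $O(cn_0^{1-\tau})$, so Assumption~\ref{ass1} holds.
As $G_1(x_i)=0$ for all $i$, we have $\mathrm{KL}\lesssim nH^qr^2=1$.

(d) \emph{The term $r=n^{-s/(s+2)}$ for $q=1$.}
Now $H=h^{1-\tau}$, so $Hh^{2\tau}=r$.
Both models have the slope $G(x)=ch^\tau\cos(x/h)$, and hence the same covariance function.
Put
\[
g_0(x)=x,\qquad g_1(x)=x+w(x),\qquad w(x)=cr\sin(x/h)\,\kappa'(x/H).
\]
Since $w'=O(ch^\tau)$ and $w''=O(ch^{\tau-1})$, the map $g_1$ is an admissible increasing bijection of $\R$.
Let $f_0$ and $f_1$ be primitives of $Gg_0'$ and $Gg_1'$ that agree for $x\le-H$.
For $a\in\{0,1\}$, set $F_a=f_a\circ g_a^{-1}$.
Then $F_a'\circ g_a=G$, so both models satisfy Assumption~\ref{ass1} with exact parallelism.
Integration by parts gives
\begin{align*}
f_1(x)-f_0(x)&=G(x)w(x)+c^2h^{2\tau}\int_{-\infty}^x\sin^2(z/h)\,\kappa'(z/H)\,dz\\
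&=\frac{c^2r}2\kappa(x/H)+G(x)w(x)-\frac{c^2h^{2\tau}}2\int_{-\infty}^x\cos(2z/h)\,\kappa'(z/H)\,dz .
\end{align*}
The last integral is $O(h)$ by another integration by parts, and it vanishes for $|x|\ge H$ because $\kappa'$ is odd.
Thus the last two terms are $O(rh^\tau)$.
The two mean functions differ by $O(r)$ on $[-H,H]$ and agree elsewhere, so $\mathrm{KL}\lesssim nHr^2=1$.
On the other hand, $F_1(0)-F_0(0)=c^2r/2+o(r)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:4}}

Here $h\asymp n^{-3/10}$ and $n_h\asymp n^{7/10}$.
Let $Y_n$ be the step function equal to $n^{1/2}(\bar\xi_j,Z_j/h)$ on $b_j$ for $j<J$ and to zero on $b_J$.
Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2([0,1];\R^{2(p-1)})$.
Since $\|B-G\|\le2L$, Lemma~\ref{lem:link} gives
\begin{equation}\label{Rsmall}
\max_jn^{1/2}\|R_j/h\|_2\lesssim n^{1/2}(h^2+n_h^{-1})\to0 .
\end{equation}
Neither this bound nor the next lemma requires parallelism.

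\begin{lem}\label{lem:noise}
Let Assumption~\ref{ass2} hold.
\begin{itemize}
\item[(i)] $\|\langle Y_n,\phi\rangle\|_4\lesssim\|\phi\|_{L^2}$ for nonrandom $\phi$, and $\|Y_n\|_{L^2}=O_P(h^{-1/2})$.
\item[(ii)] For continuous $\phi$, $\langle Y_n,\phi\rangle=n^{-1/2}\sum_i\phi(x_i)^\top(\xi_i,\zeta_i)+o_P(1)$.
For any nonrandom $\phi_n\to\phi$ in $L^2$, $\langle Y_n,\phi_n\rangle\Rightarrow\mathrm{N}(0,\langle\phi,\Psi\phi\rangle)$.
\item[(iii)] There are nonrandom $\Psi_n$, converging uniformly to $\Psi$, with $\sup_x\|\hat\Psi(x)-\Psi_n(x)\|=O_P(n^{-1/3})$.
\end{itemize}
\end{lem}

\begin{proof}
(i) By Lemma~\ref{lem:link}, $\|Y_n(x)\|_4\lesssim h^{-1/2}$ for every $x$.
Apply \eqref{MZ} and $\|\int_{b_j}\phi\|^2\le h\int_{b_j}\|\phi\|^2$.

(ii) Since $n_hh^2\to\infty$, we have $\|\Delta_j\bar u^{(a)}/h-g'(jh)\|_2\to0$ uniformly in $j$.
Moreover, $G(x_{i_a(x)})-G_j=G'(jh)(x-jh)+o(h)$ uniformly for $|x-jh|\le h$.
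Let $\tilde\pi_j(x)=h^{-2}|x-jh|\,1\{|x-jh|\le h\}$.
By \eqref{Zdef}, independence of the halves, and uniform continuity, $Z_j/h$ equals
\[
\frac12\sum_{a=1}^2\int\Bigl\{\pi_j(x)g'(x_i)\Gc'(\Sigma(x_i))[e_ie_i^\top]-\tilde\pi_j(x)G'(x_i)\varepsilon_i\Bigr\}_{i=i_a(x)}dx
\]
plus a centered error.
This error depends only on observations within $O(h)$ of the link and has norm $\|\cdot\|_2=o(n_h^{-1/2})$, uniformly in $j$.
By \eqref{MZ}, these errors contribute $o_P(1)$ to $\langle Y_n,\phi\rangle$.

Each of the families $(1_{b_j})$, $(h\pi_j)$, and $(h\tilde\pi_j)$ sums to one almost everywhere on $[h,1-h]$.
Each interior design point is the nearest point of its half on an interval of length $2/n$.
Hence the coefficients of $\xi_i$ and of both terms of $\zeta_i$ in $\langle Y_n,\phi\rangle$ are given by $n^{-1/2}\{\phi(x_i)+o(1)\}$, uniformly in $i$, except at $O(nh)$ boundary points where they are $O(n^{-1/2})$.
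This proves the expansion.
Lyapunov's theorem gives the normal limit for continuous $\phi$, and (i) extends it to $\phi_n\to\phi$ by approximation.

(iii) On a cell, $\hat\Psi$ is a function of the sample moments of order at most four in that cell and a neighboring one.
Let $\Psi_n$ be the same function of their expectations.
These are the moments of the equal mixture of the laws of the $y_i$ in each cell.
The covariance matrix of this mixture is the cell average of $\Sigma(x_i)$ plus $O\{(\log n)^{-2}\}$.
Therefore the corresponding values of $\Sigma$, $G$, $g'$, and $G'$ converge uniformly to the true ones.
The central moments of the mixture differ by $o(1)$ from the averaged moments of the $e_i$, so $\Psi_n\to\Psi$ uniformly.

By Chebyshev's inequality, all the sample moments are simultaneously within $O_P(n^{-1/2}\log n)$ of their expectations.
Within distance $n^{-2/5}$ of the expectations, the function has Lipschitz constant $O(\log n)$.
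The assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Put $\eta_j=\hat v_j-\bar v_j+\bar\xi_j$.
By \eqref{link}, the two residuals in \eqref{gls} are
\[
\eta_j-\bar\xi_j\qquad\text{and}\qquad(\eta_{j+1}-\eta_j-Z_j+R_j)/h .
\]
Let $\Hb_n\subset\Hb$ consist of the continuous functions that are affine on each block and constant on $b_J$.
Identify $(\eta_j)$ with the element of $\Hb_n$ taking the value $\eta_j$ at $(j-1)h$.
Let $\Dc_n\eta$ equal $(\eta_j,\eta')$ on $b_j$ for $j<J$ and zero on $b_J$.
Then $\|\Dc_n\eta-\Dc\eta\|_{L^2}\lesssim h^{1/2}\|\eta\|_\Hb$ on $\Hb_n$.

Replace $\hat\Psi$ and $\Psi_n$ on each $b_j$ by their values at $jh$.
The forms $\Ic_n(\eta,\chi)=\langle\Dc_n\eta,\Psi_n^{-1}\Dc_n\chi\rangle$ satisfy
\begin{equation}\label{forms}
|\Ic_n(\eta,\chi)-\Ic(\eta,\chi)|\le o(1)\|\eta\|_\Hb\|\chi\|_\Hb\qquad(\eta,\chi\in\Hb_n),
\end{equation}
so they are uniformly coercive for large $n$.
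Define $X_n\in\Hb_n$ by
\[
\Ic_n(X_n,\chi)=\langle Y_n,\Psi_n^{-1}\Dc_n\chi\rangle\qquad(\chi\in\Hb_n).
\]
The normal equations for $n^{1/2}\eta$ are the same, except that $\hat\Psi$ replaces $\Psi_n$ and the terms $R_j$ are present.
By coercivity, \eqref{Rsmall}, and Lemma~\ref{lem:noise},
\[
\|n^{1/2}\eta-X_n\|_\Hb=O_P(n^{-1/3}h^{-1/2})+o_P(1)=o_P(1).
\]
The same bound then holds in the supremum norm.

Let $\ell$ be a finite linear combination of point evaluations.
Let $\chi_n\in\Hb_n$ and $\chi\in\Hb$ represent $\ell$ with respect to $\Ic_n$ and $\Ic$, respectively.
Every element of $\Hb$ is a limit of elements of $\Hb_n$, so \eqref{forms} gives $\chi_n\to\chi$ in $\Hb$.
By Lemma~\ref{lem:noise}(ii),
\begin{equation}\label{fidi}
\ell(X_n)=\langle Y_n,\Psi_n^{-1}\Dc_n\chi_n\rangle\Rightarrow\mathrm{N}(0,\Ic(\chi,\chi)),
\end{equation}
which is the law of $\ell(X)$.
Coercivity and Lemma~\ref{lem:noise}(i) also give $\|\ell(X_n)\|_4\lesssim\|\ell\|_{\Hb^*}$.
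Hence $\E[\|X_n(x)-X_n(x')\|^4]\lesssim|x-x'|^2$, and Kolmogorov's criterion yields $X_n\Rightarrow X$ in $C[0,1]$.

Finally, $\Pr(\max_b|\bar\varepsilon_b|>h)\lesssim J(n_hh^2)^{-4}\to0$.
Outside this event, for every $t\in g([0,1])$, the block $\hat b$ is within $O(h)$ of $g^{-1}(t)$ and $|t-\bar u_{\hat b}|\lesssim h$.
The fourth-moment bounds give
\[
\max_b\|\hat G_b-G_b\|=O_P(J^{1/4}h),\qquad \max_b\bigl\|\overline{\{(G-G_b)\varepsilon\}}_b\bigr\|=O_P(J^{1/4}h^2).
\]
Thus the last three terms of \eqref{decomp} at $b=\hat b$ are $O_P(h^{7/4})=o_P(n^{-1/2})$, uniformly in $t$.
The asymptotic equicontinuity of $X_n$ gives the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:band}]
Along any subsequence on which $\hat\Psi\to\Psi$ uniformly almost surely, condition on the data.
The step function formed from the simulated normal vectors satisfies the bound in Lemma~\ref{lem:noise}(i) and the normal limit in (ii).
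The argument around \eqref{fidi} then shows that $\max_j\|\hat v_j^*\|\Rightarrow\sup_x\|X(x)\|$ conditionally.
The norm of a nonzero centered Gaussian element of a separable Banach space has a continuous distribution function \citep{T75}.
Hence the conditional distribution functions converge uniformly in probability, and Theorem~\ref{thm:clt} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
Put $\eta=\dot F\circ g$, and denote derivatives at $\theta=0$ by dots.
The mean $\mu_\theta$, the slope $G_\theta=F_\theta'\circ g_\theta$, and the covariance matrix satisfy
\[
\dot\mu=(\dot g,\ \eta+G\dot g),\qquad g'\dot G=\eta'+G'\dot g,\qquad
\dot\Sigma=(\lambda_1I_p-\Sigma)\dot\gamma_1\gamma_1^\top+\gamma_1\dot\gamma_1^\top(\lambda_1I_p-\Sigma).
\]
The determinant of $\Sigma_\theta$ is constant, so the score of an observation at age $x$ with error $e$ is
\[
\dot\mu^\top\Sigma^{-1}e+\tfrac12e^\top\Sigma^{-1}\dot\Sigma\Sigma^{-1}e .
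\]
It lies in the $(2p-1)$-dimensional space spanned by the coordinates of $e$ and the products $(\gamma_1^\top e)(\gamma_k^\top e)$, $k\ge2$.
The vectors $(-G,I_{p-1})\gamma_k$, $k\ge2$, are linearly independent and $g'\ne0$.
Hence the coordinates of $(\varepsilon,\xi,\zeta)$ form a basis of this space, and their covariance matrix $\tilde\Psi(x)$ is continuous and positive definite.

The covariances of the score with $e$ and $ee^\top$ are $\dot\mu$ and $\dot\Sigma$.
Since $\Gc'(\Sigma)[\dot\Sigma]=\dot G$, its covariance with $(\varepsilon,\xi,\zeta)$ is $(\dot g,\eta,\eta')$.
The normal parameters are continuously differentiable in $\theta$, uniformly in $x$.
The submodels are therefore locally asymptotically normal, with squared norm
\[
\|(\dot F,\dot g)\|^2=\int_0^1(\dot g,\eta,\eta')^\top\tilde\Psi^{-1}(\dot g,\eta,\eta')\,dx .
\]
The minimum of the integrand over the value of $\dot g$ is $(\Dc\eta)^\top\Psi^{-1}\Dc\eta$.
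The minimizer is continuous in $x$, so the infimum of the squared norm over smooth $\dot g$ is $\Ic(\eta,\eta)$.
The functions $\dot F\circ g$ are dense in $\Hb$.
Thus, for $\ell$ and $\chi$ as in \eqref{fidi},
\[
\sup_{\dot F,\dot g}\frac{\ell(\dot F\circ g)^2}{\|(\dot F,\dot g)\|^2}=\Ic(\chi,\chi)=\Var[\ell(X)] .
\]
The convolution theorem \citep[Theorem~3.11.2]{VW96} states that, under local asymptotic normality, the limit of a regular estimator is the sum of a centered Gaussian element whose variances are these suprema and an independent element.
This proves the second assertion.

By Lemma~\ref{lem:noise} and \eqref{fidi}, $\ell(X_n)$ and the log-likelihood ratio are jointly asymptotically normal, with covariance $\langle\Psi^{-1}\Dc\chi,\Dc\eta\rangle=\ell(\eta)$.
Contiguity preserves tightness and $o_P(1)$ terms.
By Le Cam's third lemma, $n^{1/2}(\hat F-F)\circ g\Rightarrow X+\eta$ under $\theta=n^{-1/2}$.
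Since $n^{1/2}(F_\theta-F)\circ g=\eta$, the estimator $\hat F$ is regular.
\end{proof}

\subsection{Proofs for Section~\ref{sec:5}}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Since $k_x(0)=k_x(1)=0$, summation by parts gives
\[
\sum_{j=1}^{J-1}k_x(jh)\Delta_j\bar\xi=-\sum_{j=1}^J\Bigl(\int_{b_j}k_x'\Bigr)\bar\xi_j .
\]
After multiplication by $n^{1/2}$, the term $j=J$ is $O_P(h^{1/2})$.
Let $\Phi_{n,x}$ be the matrix-valued step function equal to $\bigl(h^{-1}(\int_{b_j}k_x')I_{p-1},\ k_x(jh)I_{p-1}\bigr)$ on $b_j$.
By \eqref{link} and \eqref{Rsmall}, uniformly in $x$,
\[
V_n(x)=-\int_0^1\Phi_{n,x}Y_n+n^{1/2}\sum_{j=1}^{J-1}hk_x(jh)\int\pi_j(B-G)g'+o_P(1).
\]
We have $\Phi_{n,x}\to(k_x'I_{p-1},k_xI_{p-1})$ in $L^2$ and $\|\Phi_{n,x}-\Phi_{n,x'}\|_{L^2}\lesssim|x-x'|^{1/2}$.
By Lemma~\ref{lem:noise} and Kolmogorov's criterion, the first term converges weakly to $V_\Psi$ in $C[0,1]$.

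Under either hypothesis, $\hat\Psi\to\Psi$ uniformly in probability.
Using the same Brownian motion for $V_{\hat\Psi}$ and $V_\Psi$, we see that the conditional law of $\int\|V_{\hat\Psi}\|^2$ converges in probability to that of $\int\|V_\Psi\|^2$.
The latter has a continuous distribution function.
This proves (i) and shows that $\hat q(\alpha_0)=O_P(1)$.

Under $\Hc_1$, $n^{-1/2}V_n(x)$ converges uniformly in probability to $\int_0^1k_x(z)\{B(z)-G(z)\}g'(z)\,dz$.
The second derivative of this function of $x$ is $-(B-G)g'$, which is not identically zero.
Hence $T_n/n$ converges in probability to a positive constant, which proves (ii).
\end{proof}

\end{document}
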